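# Locally Optimal Support Points Attain the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Support points summarise a distribution on $\mathbb R^d$ by $n$ points that minimise the energy distance to it. The best possible energy has order $n^{-1-1/d}$, against $n^{-1}$ for an i.i.d. sample. However, the objective is non-convex and non-smooth, and the algorithms in use only search locally. We prove that local optimality is enough. For a class of light-tailed targets with arbitrarily many modes, every local minimiser whose energy is below a constant independent of $n$ has energy of order $n^{-1-1/d}$. It also integrates each smooth, compactly supported function with error $n^{-1+o(1)}$. For Gaussian targets in every dimension, and for the whole class in dimensions two and three, these conclusions hold for *all* local minimisers. For analytic objectives, we deduce that plain gradient descent from an i.i.d. sample reaches the optimal rate.

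## 1 Introduction

Many tasks in statistics and machine learning require replacing a distribution $\mu$ on $\mathbb R^d$ by an equally weighted point set $\nu=\frac1n\sum_{i=1}^n\delta_{x_i}$. A popular criterion, which needs no bandwidth, is the *energy distance* (Székely and Rizzo, 2013),
$$
\mathcal E(\nu)=-\iint|x-y|\,d\sigma(x)\,d\sigma(y),\qquad \sigma=\mu-\nu .
$$
It is a squared maximum mean discrepancy (MMD; Sejdinovic et al., 2013), and it controls integration error through
$$
\Big|\int h\,d\sigma\Big|\le C\,\|(-\Delta)^{(d+1)/4}h\|_2\;\mathcal E(\nu)^{1/2}.\tag{1}
$$
Mak and Joseph (2018) named its minimisers *support points*. The same objective drives particle methods for generative modelling (Hertrich et al., 2024).

The known rates for support points concern global minimisers, and are proved by comparison with a well-constructed competitor. That comparison says nothing about a local minimiser. Starting a descent method from an i.i.d. sample gives $\mathcal E=O_P(n^{-1})$, but the sample already achieved this. We therefore ask:

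*Can local optimisation stall at an intermediate accuracy, or must it reach the rate of the global minimiser?*

**Our Contributions:** We study *stable* point sets, which satisfy the first- and second-order conditions for moving one point at a time. Every local minimiser is stable. Our first main result (Theorem 3.4) is a dichotomy. Under a regularity condition on the tails of $\mu$, there is $\varepsilon_0>0$ such that every stable point set, of any size, satisfies
$$
\text{either}\quad \mathcal E(\nu)\asymp n^{-1-1/d}\qquad\text{or}\quad \mathcal E(\nu)>\varepsilon_0 .
$$
Our second main result (Theorem 4.1) shows that the optimal rate always holds when $\mu$ is Gaussian or $d\le3$. Corollary 4.2 applies both results to gradient descent, with a step size independent of $n$ and no added noise.

## 2 Related Work

**Global Minimisers:** Mak and Joseph (2018) proved a logarithmic improvement over Monte Carlo. Colasanto et al. (2026) obtained sharp rates of best $n$-point approximation for power kernels. The exponent $1+1/d$ is familiar from geometric discrepancy theory (Beck, 1984). Xu et al. (2022) bounded the optimal error for smooth kernels, and observed fast rates for particle algorithms numerically. These upper bounds do not apply to local minimisers.

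**Stationary Points:** Sloan and Womersley (2009) showed that sufficiently dense stationary points of a polynomial energy are spherical designs. For differentiable kernels, Chen et al. (2025) observed that stationary points of the MMD integrate the kernel derivatives at the nodes exactly. They deduced that a fixed integrand has error $o(\mathrm{MMD})$, provided the MMD tends to zero. We use this exactness property for the distance kernel. It gives no rate for the discrepancy itself, for which we also need second-order information.

**Gradient Flows:** Convergence results for Coulomb and related discrepancies (Boufadène and Vialard, 2023; Chizat et al., 2026) concern flows of densities. Rosenzweig et al. (2026) study flows for energy kernels. They identify control of discrete metastability as a missing ingredient for comparing the particle dynamics with the optimal quantisation error.

**Techniques:** The use of a second-order condition to limit concentration, in (9) below, follows Balagué et al. (2013). Deriving estimates from a Liouville theorem by rescaling is standard in elliptic theory (Poláčik et al., 2007). Our tail argument uses a diffusion that preserves $\mu$, as in Stein's method. The field $F$ below is a difference of spatial rank functions, whose inversion formula (4) was studied by Konen (2022).

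To our knowledge, no rate faster than Monte Carlo was previously known for local minimisers of the energy distance on $\mathbb R^d$ with $d\ge2$.

## 3 Numerical Integration with Stable Support Points

**Set-Up and Notation:** Throughout, $d\ge2$, and $\mu$ has a bounded density $p$ and a finite first moment. Constants $c,C>0$ may change from line to line and never depend on $n$ or on the points. The gradient and Hessian of $|x|$ are
$$
S(x)=\frac{x}{|x|}\quad(S(0)=0),\qquad H(x)=\frac{I-S(x)S(x)^\top}{|x|}.
$$
Define
$$
F=S*\sigma,\qquad M=\sup_x|F(x)|\le2 .
$$
With $m=1/n$, we call $\nu$ **stable** if its points are distinct and, for every $i$,
$$
F(x_i)=0,\qquad J_i:=H*p\,(x_i)-m\sum_{j\ne i}H(x_i-x_j)\succeq0 .\tag{2}
$$
The first condition says that $\nu$ integrates each function $S(x_i-\cdot)$ exactly.

**Proposition 3.1.** *Every local minimiser of $(x_1,\dots,x_n)\mapsto\mathcal E(\nu)$ is stable.*

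*Proof.* As a function of $x_i$, and up to an additive constant, $\frac n2\mathcal E$ equals
$$
\int|x_i-y|\,d\mu(y)-m\sum_{j\ne i}|x_i-x_j| .
$$
The integral is $C^2$, because $H$ is locally integrable and $p$ is bounded. The remaining terms are concave. If $x_i=x_j$ for some $j\ne i$, the symmetric second difference with increment $v$ is at most $C|v|^2-2m|v|$, which is negative for small $v\neq0$. So the points are distinct, and (2) states the usual first- and second-order conditions. ∎

The next result is the main step. It improves a bound on $F$ that does not involve $n$ to a bound of order $1/n$. This order is best possible, since $F$ jumps by $2/n$ across each point.

**Proposition 3.2 (Interior estimate).** *There are $\eta,C>0$, depending only on $d$, with the following property. Let $\nu$ be stable, and let $x\in\mathbb R^d$ and $\rho,R>0$. If $|p/\rho-1|\le\eta$ on $B(x,2R)$ and $M\le\eta\rho R^d$, then $|F(x)|\le C/n$.*

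The proof is in Appendix A.3. The proposition gives no information where $p$ is much smaller than $M$. To handle that region we make one assumption.

**Assumption 1 (Regular light tails).** The density is $p=e^{-V}$, where $V:\mathbb R^d\to\mathbb R$ is continuous. For some $a>0$, outside some ball, $V$ is smooth and satisfies
$$
x\cdot\nabla V(x)\ge c|x|^a,\qquad|\partial^\alpha V(x)|\le C_\alpha|x|^{a-|\alpha|}\quad\text{for every }\alpha .
$$

Examples include non-degenerate Gaussians, densities proportional to $e^{-|x|^a}$, and polynomial potentials with positive definite leading form. Finite Gaussian mixtures in which one covariance strictly dominates the others also qualify. On a bounded region the density only has to be continuous and positive.

**Proposition 3.3 (Global estimate).** *Under Assumption 1, for each $\gamma\in(0,1)$ there is $M_0(\gamma)>0$ such that every stable $\nu$ with $M\le M_0(\gamma)$ satisfies $M\le n^{-1/(1+\gamma)}$.*

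The proof is in Appendix A.4. Our first main theorem follows.

**Theorem 3.4 (Optimal rate of stable points).** *Under Assumption 1, there is $\varepsilon_0>0$ such that, for every $n$, every stable $\nu$ with $\mathcal E(\nu)\le\varepsilon_0$ satisfies*
$$
c\,n^{-1-1/d}\le\mathcal E(\nu)\le C\,n^{-1-1/d},\qquad M\le C_\gamma\,n^{-1+\gamma}\quad\text{for every }\gamma>0 .\tag{3}
$$
*The lower bound holds for all $n$-point sets.*

*Proof.* We first show that small energy forces small $M$. If $\mathcal E(\nu_k)\to0$, then $\nu_k\to\mu$ weakly by (1). Let $z_k$ be arbitrary points. Along a subsequence, the bounded functions $S(z_k-\cdot)$ converge locally uniformly, away from at most one point, to a function that is continuous there. Since $\mu$ has no atoms, $F_k(z_k)\to0$. Hence $M_k\to0$.

We can therefore choose $\varepsilon_0$ so that $\mathcal E\le\varepsilon_0$ implies $M\le M_0(1/2)$. Proposition 3.3 gives $M\le n^{-2/3}$. For any $\gamma\in(0,1)$ and large $n$ this is below $M_0(\gamma)$, and a second application gives $M\le n^{-1+\gamma}$. Lemma A.5 now gives both energy bounds. Bounded values of $n$ are absorbed in the constants. ∎

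**Remark 3.5 (Fixed integrands).** The worst-case error in (1) has order $n^{-1/2-1/(2d)}$. For a fixed $h\in C_c^{2d+1}(\mathbb R^d)$, inequality (6) below bounds the error by $C_hM\le n^{-1+o(1)}$. This exponent does not depend on the dimension.

**Remark 3.6 (Stationarity is not enough).** Let $\mu$ be standard Gaussian, and minimise $\mathcal E$ over point sets on a fixed line through the origin. By symmetry, the minimiser satisfies $F(x_i)=0$ for all $i$. Its energy is bounded away from zero. Thus Theorem 4.1 below fails without the second condition in (2).

## 4 Computing Stable Support Points

The condition $\mathcal E\le\varepsilon_0$ is easy to meet, because $\varepsilon_0$ does not depend on $n$. In two cases it can be dropped.

**Theorem 4.1 (All local minima have the optimal rate).** *Suppose that $\mu$ is a non-degenerate Gaussian, or that $d\in\{2,3\}$ and Assumption 1 holds. Then every stable point set satisfies (3).*

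The proof is in Appendix A.6. Now consider gradient descent on $\frac n2\mathcal E$, which updates all points simultaneously by
$$
x_i\leftarrow x_i-\tau\Big(\mathbb E_{Y\sim\mu}S(x_i-Y)-\frac1n\sum_jS(x_i-x_j)\Big),
\qquad 0<\tau<\Big(\sup_x\mathbb E\,|x-Y|^{-1}\Big)^{-1}.
$$

**Corollary 4.2 (Gradient descent).** *Suppose that Assumption 1 holds and that $x\mapsto\mathbb E|x-Y|$ is real-analytic. Start from $n$ i.i.d. draws from $\mu$. With probability at least $1-C/n$, the iterates converge to a point set satisfying (3). In the cases of Theorem 4.1, this conclusion holds for Lebesgue-almost every initialisation.*

The proof is in Appendix A.7. Analyticity holds for the polynomial potentials above, including Gaussians, since $z\mapsto\int|y|\,p(z-y)\,dy$ is then entire. It is needed only to make the iterates converge.

## 5 Discussion

For the targets considered here, local optimisation from a moderately accurate start loses only a constant factor against global optimisation of the energy distance.

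The results have limits. Proposition 3.2 is proved by compactness, so the constants and their dependence on $d$ are not explicit. We do not bound the number of iterations. For targets whose support has a boundary, we obtain only the interior estimate. For non-Gaussian targets with $d\ge4$, we make no claim about local minima with energy above $\varepsilon_0$.

# Appendix

## A Proofs of Theoretical Results

Appendices A.1 and A.2 collect analytic tools and consequences of stability. Appendices A.3–A.5 complete the proof of Theorem 3.4. Appendices A.6 and A.7 prove the results of Section 4.

### A.1 Preliminary Results

Put $\Lambda=(-\Delta)^{1/2}$, $s=(d+1)/2$, $K=2d+1$ and $[G]_t=\|\Lambda^tG\|_2$. Write $\langle\cdot,\cdot\rangle$ for the Lebesgue pairing.

Fix a smooth radial probability density $\varphi$ supported in $B(0,1)$, and let $\varphi_r=r^{-d}\varphi(\cdot/r)$. For a function or measure $G$, write $G_r=G*\varphi_r$ and $G_{rr}=G_r*\varphi_r$. Fix also a smooth, radially non-increasing cutoff $\zeta$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$.

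There is $c_d>0$ with $c_d\Lambda^{2s}|x|=-\delta_0$. Consequently,
$$
\sigma=c_d\Lambda^{d-1}\operatorname{div}F,\qquad\nabla\sigma=-c_d\Lambda^{2s}F,\tag{4}
$$
$$
\mathcal E=c_d[F]_{s-1}^2=c\int\frac{|\hat\sigma(\xi)|^2}{|\xi|^{d+1}}\,d\xi=c'\int_0^\infty t^d\|\sigma_t\|_2^2\,dt=-2\int x\cdot F\,d\sigma .\tag{5}
$$
The last identity follows by symmetrising $x\cdot S(x-y)$. These formulas also hold for $(\sigma_r,F_r)$.

The kernel of $\nabla\Lambda^{d-1}$ is homogeneous of degree $-2d$ away from the origin. So, for $h$ supported in $B(z,t)$, (4) and scaling give
$$
\Big|\int h\,d\sigma\Big|\le C\|h(z+t\,\cdot)\|_{C^K}\int\frac{t^d\,|F(y)|}{(t+|y-z|)^{2d}}\,dy\le C\|h(z+t\,\cdot)\|_{C^K}\,M .\tag{6}
$$
If $\hat G\in L^1$, Cauchy–Schwarz in the Fourier inversion formula gives the Morrey and Agmon inequalities
$$
|G(x)-G(y)|^2\le C|x-y|\,[G]_s^2,\qquad\|G\|_\infty^2\le C[G]_s[G]_{s-1}.\tag{7}
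$$

We need two inequalities of Gårding type.

**Lemma A.1.**

*(i) Let $w_R(x)=(1+|x/R|^2)^{-d}$. If $G$ and all its derivatives are bounded, then*
$$
[w_RG]_s^2\le2\langle w_R^2G,\Lambda^{2s}G\rangle+CR^{-1}\|G\|_\infty^2 .
$$

*(ii) Let $B\succeq\lambda I$, with $\lambda>0$, be a symmetric matrix field such that $B-I$ lies in a fixed bounded subset of $C_c^\infty$. If $G$ is a dilate of $F_r$, then*
$$
\langle BG,\Lambda^{2s}G\rangle\ge\tfrac\lambda2[G]_s^2-C[G]_{s-1}^2 .
$$

*Proof.* (i) Since $d-2s=-1$, scaling reduces the claim to $R=1$. Put $w=w_1$ and $u=wG$. Write $|\xi|^{2s}=|\xi|^{2s}\zeta(\xi)+q(\xi)$. The first multiplier has an integrable kernel, so it contributes $O(\|G\|_\infty^2)$ to the pairing.

The function $P=1/w$ is a polynomial, so Leibniz's formula is a finite sum. With $D=-i\partial$,
$$
w\,q(D)(Pu)=q(D)u+\sum_{\alpha\ne0}\frac{wD^\alpha P}{\alpha!}\,(\partial^\alpha q)(D)u .
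$$
The coefficients $wD^\alpha P$ are bounded with all their derivatives, and each $\partial^\alpha q$ has order at most $2s-1$. Pairing with $u$ and interpolating gives
$$
\langle w^2G,q(D)G\rangle\ge[u]_s^2-C\|u\|_{H^{s-1/2}}^2\ge\tfrac12[u]_s^2-C\|u\|_2^2 .
$$
Finally, $\|u\|_2\le C\|G\|_\infty$.

(ii) We have
$$
\big||\xi|^s-|\xi'|^s\big|\le C(1+|\xi-\xi'|)^s(1+|\xi'|^{s-1}).
$$
Also $\int_{|\xi'|\le1}|\hat G|\le C[G]_{s-1}$, because $2(s-1)<d$. Young's inequality on the Fourier side therefore gives $\|\Lambda^s(BG)-B\Lambda^sG\|_2\le C[G]_{s-1}$. The pairing is thus at least $\lambda[G]_s^2-C[G]_s[G]_{s-1}$. ∎

### A.2 Consequences of Stability

In the next lemma, $p$ and $\nu=m\sum_i\delta_{x_i}$ may have any common finite mass, and stability still means (2). This setting is preserved by translations, by dilations, and by multiplying both measures by a constant.

For $\kappa\ge2$ and $0<\delta\le1/8$, let $\pi_\delta$ be the probability measure on $[\delta^2,\delta]$ with density proportional to $r^{-1-1/\kappa}$. Averaging over $\pi_\delta$ will let us mollify the second-order condition with little loss.

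**Lemma A.2.** *Let $\nu$ be stable. Suppose that $m\le N$, that $p\le N$ on $B(z,8)$, and that*
$$
\int|F(y)|(1+|y-z|)^{-2d}\,dy\le N .
$$
*Then the following hold, with constants depending only on $d$ and $\kappa$.*

*(i) $\nu(B(z,6))\le CN$.*

*(ii) $|F(x)-F(y)|\le C(m+N|x-y|^{1/2})$ for $x,y\in B(z,1)$.*

*(iii) Suppose that $z=x_i$ and $m\le N\delta^3$. Let $b$ be a continuous vector field, and let $A$ be a $C^1$ symmetric matrix field with $A(z)\succeq\kappa^{-1}\|A(z)\|I$. Then*
$$
\int\big(\operatorname{div}(AF_r)+b\cdot F_r\big)_r(z)\,\pi_\delta(dr)\ge-CN\delta^{1/\kappa}\sup_{B(z,1)}\big(|A|+|\nabla A|+|b|\big).\tag{8}
$$

*Proof.* Part (i) follows from (6) applied to a bump function.

For the other parts, put $k(x)=|x|\zeta(x)$. By (4),
$$
F=\nabla k*\sigma+\Phi*F,\qquad\Phi=\delta_0+c_d\Lambda^{2s}k=-c_d\Lambda^{2s}(|x|-k).
$$
The function $|x|-k$ is smooth, and homogeneous for large $|x|$. Hence $\hat\Phi$ decreases rapidly and $\Phi$ is smooth. Since $k$ has compact support, $\Phi$ and its derivatives are $O(|x|^{-2d-1})$ at infinity. So $\Phi*F$ has $C^2$ norm at most $CN$ on $B(z,8)$. Moreover,
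$$
J_i=\nabla(\Phi*F)(x_i)+\nabla^2k*p\,(x_i)-m\sum_{j\ne i}\nabla^2k(x_i-x_j).
$$
We have $\Delta k=(d-1)/|x|$ on $B(0,1)$, and $\Delta k$ is bounded elsewhere. Thus $\operatorname{tr}J_i\ge0$ and (i) imply
$$
m\sum_{j\ne i:\ |x_i-x_j|\le1}|x_i-x_j|^{-1}\le CN\qquad\text{for }x_i\in B(z,4).\tag{9}
$$

(ii) By (9) and (i), $|\sigma|(B(x,t))\le m+CNt$ for $x\in B(z,1)$ and $t\le4$. Also,
$$
|\nabla k(x-u)-\nabla k(y-u)|\le C\min\Big(1,\frac{|x-y|}{|x-u|}\Big)\mathbf 1_{|x-u|\le4}.
$$
Summing over dyadic shells around $x$ gives the bound $C(m+N|x-y|\log(8/|x-y|))$, which implies (ii).

(iii) Since $F(x_i)=0$, part (ii) gives $|F|\le CNr^{1/2}$ on $B(x_i,2r)$. Hence $|F_r|\le CNr^{1/2}$ and $|\nabla F_r|\le CNr^{-1/2}$ on $B(x_i,r)$. Within the error allowed in (8), we may therefore drop $b$ and replace $A$ by the constant $A_0=A(x_i)$. Normalise $\|A_0\|=1$. It remains to bound the average of $\operatorname{tr}(A_0\nabla F_{rr}(x_i))$ from below.

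Compare $\nabla F_{rr}(x_i)$ with $J_i$ term by term.

- The term involving $\Phi$, and the points at distance more than $1/2$, contribute $O(Nr)$.
- The density contributes $O(Nr^{1/2})$, since $\|(\nabla^2k)_{rr}-\nabla^2k\|_1\le Cr^{1/2}$.
- The point $x_i$ contributes $O(m/r)=O(N\delta)$.

Therefore
$$
\nabla F_{rr}(x_i)=J_i+m\sum_{j\ne i:\ |x_i-x_j|\le1/2}(H-H_{rr})(x_i-x_j)+O(N\delta^{1/2}).\tag{10}
$$

Fix $x\ne0$. The field $S_{rr}$ is the gradient of a convex, radial, $1$-Lipschitz function, and it depends only on $x/r$. So $S_{rr}(x)=g(r)S(x)$ with $0\le g\le1$ and $g'\le0$, and
$$
H_{rr}(x)=g(r)H(x)-rg'(r)\frac{S(x)S(x)^\top}{|x|}.
$$
Since $\operatorname{tr}(A_0H(x))\ge1/(\kappa|x|)$, it follows that
$$
\operatorname{tr}(A_0H_{rr}(x))\le(g-\kappa rg')\operatorname{tr}(A_0H(x)).
$$
Now $(g-\kappa rg')\,r^{-1-1/\kappa}=-\kappa\,(g\,r^{-1/\kappa})'$, so
$$
\int(g-\kappa rg')\,d\pi_\delta\le\frac{\delta^{-2/\kappa}}{\delta^{-2/\kappa}-\delta^{-1/\kappa}}\le1+C\delta^{1/\kappa}.
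$$
Thus the average of $\operatorname{tr}(A_0(H-H_{rr})(x))$ is at least $-C\delta^{1/\kappa}/|x|$. Combining this with (9), (10) and $J_i\succeq0$ proves (8). ∎

We return to probability measures. Stationarity also limits the number of distant points. For $x\ne0$, define $\omega(x,y)=1-S(x)\cdot S(x-y)$. For $y\ne x$ this equals $\frac12|S(x)-S(x-y)|^2$. We have
$$
0\le\omega(x,y)\le2\min\Big(1,\frac{|y|^2}{|x|^2}\Big),\qquad\int\omega(x_i,y)\,d\sigma(y)=0\quad(x_i\neq0).\tag{11}
$$

**Lemma A.3.** *If $\nu$ is stable and $0<4T\le D$, then*
$$
\nu(|x|\ge D)\le CD^{-2}\Big(MT^2+\int_{|y|\ge T}|y|^2\,d\mu\Big).
$$

*Proof.* Cover $\{|x|\ge D\}$ by $C$ sets $\Gamma=\{|x|\ge D,\ |S(x)-\theta|\le1/2\}$ with $|\theta|=1$. Among the points in $\Gamma$, let $x_i$ minimise $\theta\cdot x_i$. Every $x_j\in\Gamma$ satisfies $\theta\cdot S(x_i-x_j)\le0$, and hence $\omega(x_i,x_j)\ge1/2$. With $\chi=1-\zeta(\cdot/T)$, (11) gives
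$$
\tfrac12\nu(\Gamma)\le\int\chi\,\omega(x_i,\cdot)\,d\nu=\int\chi\,\omega(x_i,\cdot)\,d\mu+\int\zeta(\cdot/T)\,\omega(x_i,\cdot)\,d\sigma .
$$
Bound the first term by (11). The function $y\mapsto\zeta(y)\omega(x_i,Ty)$ has $C^K$ norm $O(T^2/D^2)$, so (6) bounds the second. ∎

### A.3 Proof of Proposition 3.2

Normalise so that $x=0$ and $R=\rho=1$, and let $m$ be the resulting mass of each point. If the proposition is false, there is a sequence of stable pairs with $\eta\to0$ and $|F(0)|/m\to\infty$. We suppress the sequence index.

**Step 1: rescaling.** Let $Q=\sup_y(|F(y)|-\eta|y|^{d+1})$, so that $Q\ge|F(0)|>0$. Choose $z$ at which the expression is at least $Q/2$, and define $\ell$ by $\ell^d=|F(z)|$. Then
$$
\eta|z|^{d+1}\le\ell^d\le\eta,\qquad Q\le2\ell^d .
$$
In particular, $|z|\le1$, $\ell\to0$ and $m/\ell^d\to0$.

Rescale about $z$ by $\ell$. This gives a stable pair with density $\tilde p(y)=p(z+\ell y)$, point mass $m/\ell^d$, and field $\tilde F(y)=\ell^{-d}F(z+\ell y)$. We have $\tilde p\to1$ locally uniformly, $|\tilde F(0)|=1$, and
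$$
|\tilde F(y)|\le C+e(y),\qquad e(y)=C\eta\,\ell^{-d}\min(|\ell y|^{d+1},1).
$$
Here $e\to0$ locally uniformly. A change of variables gives
$$
\int e(y)(1+|y|)^{-2d}\,dy\le C\eta\to0 .\tag{12}
$$

**Step 2: the limit.** On each compact set of centres, the hypotheses of Lemma A.2 eventually hold with an $N$ depending only on $d$. By parts (i) and (ii), along a subsequence, the fields converge locally uniformly and the point measures converge vaguely. Call the limits $F$ and $\nu$.

The field $F$ is bounded and continuous, with $|F(0)|=1$. The measure $\nu$ has uniformly bounded mass on unit balls. By (12), both identities in (4) pass to the limit, with $\sigma=dx-\nu$. Every point of $\operatorname{supp}\nu$ is a limit of particles. At every such point, therefore, $F$ vanishes and (8) holds for all $\delta\le1/8$.

**Step 3: the limit must vanish.** Apply (8) with $A=w_R^2I$, $b=0$ and $\kappa=2$, and integrate against $\nu$. Since $\nabla\nu=c_d\Lambda^{2s}F$, some $r\in[\delta^2,\delta]$ satisfies
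$$
c_d\langle w_R^2F_r,\Lambda^{2s}F_r\rangle=-\int\operatorname{div}(w_R^2F_r)\,\nu_r\,dx\le C_R\,\delta^{1/2}.
$$
Lemma A.1(i) and (7) give
$$
|(w_RF_r)(x)-(w_RF_r)(y)|^2\le C|x-y|\,(C_R\delta^{1/2}+R^{-1}).
$$
Let $\delta\to0$ and then $R\to\infty$. It follows that $F$ is constant. By (4), $\nu$ is then Lebesgue measure. Since $F$ vanishes on $\operatorname{supp}\nu$, it is identically zero. This contradicts $|F(0)|=1$. ∎

### A.4 Proof of Proposition 3.3

Assumption 1 implies $V(x)\asymp|x|^a$ for large $|x|$. It also implies $V(x+y)/V(x)\to1$ as $|x|\to\infty$, uniformly for bounded $y$.

**Lemma A.4.** *Under Assumption 1, the following hold for all sufficiently large $v$ and all stable $\nu$.*

*(i) If $M\le e^{-v}v^{-2d-1}$, then $|F|\le C/n$ on $\{V\le v\}$.*

*(ii) $\int_{\{V\ge v\}}(1+|x|)\,d(\mu+\nu)\le v^C(e^{-v}+M)$.*

*Proof.* (i) Consider balls of radius $2v^{-2}$ centred in $\{V\le v\}$. The oscillation of $V$ on these balls tends to zero uniformly as $v\to\infty$. This follows from uniform continuity on a fixed ball, and from $|\nabla V|\le Cv$ outside it. Apply Proposition 3.2 with $\rho=p(x)$ and $R=v^{-2}$.

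(ii) Summing over the sets $\{v+j\le V<v+j+1\}$ shows that every fixed polynomial moment of $\mu$ on $\{V\ge v\}$ is at most $v^Ce^{-v}$.

Let $h\in[0,1]$ be a smooth function of $V-v$ that equals $1$ on $\{V\le v-1\}$ and $0$ on $\{V\ge v\}$. It is supported in $B(0,T)$ with $T=Cv^{1/a}$, and $\|h(T\cdot)\|_{C^K}\le v^C$. By (6),
$$
\nu(V\ge v)\le\mu(V\ge v-1)+v^CM .
$$
This handles the points with $|x|<4T$. Integrating Lemma A.3 over $D\ge4T$ handles the others. ∎

*Proof of Proposition 3.3.* Suppose that $1/n<M^{1+\gamma}$. We derive a contradiction when $M$ is small. Write $X\lessapprox Y$ for $X\le M^{-o(1)}Y$ as $M\to0$, uniformly in $n$ and $\nu$. Set
$$
L=\log(1/M),\qquad R=L^{1/a},\qquad v=L-\sqrt L,\qquad\delta=M^{\gamma/(2K+3)}.
$$

By Lemma A.4, $|F|\le C/n$ on $\{V\le v\}$, and
$$
\int_{\{V\ge v-4\}}(1+|x|)\,d(\mu+\nu)\lessapprox M .\tag{13}
$$
Lemma A.2 applies at every centre in $\{V\ge v-4\}$, with a common $N$ satisfying $M\le N\lessapprox M$ and $1/n\le N\delta^3$.

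**Step 1: a diffusion with linear drift.** Put $W(y)=V(Ry)/L$. The set $\{1/2\le W\le3\}$ lies in a fixed annulus. On a slightly larger annulus, $W$ has uniformly bounded derivatives and $y\cdot\nabla W\ge c$. There the matrix
$$
B_0=\frac{yy^\top}{y\cdot\nabla W}+I-\frac{\nabla W\nabla W^\top}{|\nabla W|^2}
$$
is uniformly positive definite, and $B_0\nabla W=y$.

Interpolate between $B_0$ and $I$ with a fixed cutoff. This gives a field $B$ as in Lemma A.1(ii), with condition number at most a constant $\kappa\ge2$. Define $A(x)=(R^2/L)B(x/R)$. Then
$$
A\nabla V=x\qquad\text{on }\{L/2\le V\le3L\}.\tag{14}
$$
For $r\in[\delta^2,\delta]$, put
$$
u=\operatorname{div}(AF_r)-x\cdot F_r,\qquad \mathcal I(r)=\int u\,\sigma_r\,dx .
$$

**Step 2: a lower bound.** Let $G=F_r(R\,\cdot)$. By (4), (5) and scaling,
$$
\mathcal I(r)=c_dR\Big(L^{-1}\langle BG,\Lambda^{2s}G\rangle+\tfrac12[G]_{s-1}^2\Big).
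$$
For large $L$, Lemma A.1(ii) and (7) give
$$
\mathcal I(r)\ge cR\big(L^{-1}[G]_s^2+[G]_{s-1}^2\big)\ge cRL^{-1/2}\|F_r\|_\infty^2 .
$$
Choose $z$ with $|F(z)|\ge M/2$. Since $C/n<M/2$, we have $V(z)>v$. Lemma A.2(ii) then gives $|F_r(z)-F(z)|\le CN\delta^{1/2}\le M/4$. Hence
$$
M^2\lessapprox\mathcal I(r)\qquad\text{for every }r\in[\delta^2,\delta].\tag{15}
$$

**Step 3: an upper bound.** Let $\chi\in[0,1]$ be a smooth function of $V-v$ that equals $0$ on $\{V\le v-3\}$ and $1$ on $\{V\ge v-2\}$. Split
$$
\mathcal I(r)=\int(1-\chi)u\,\sigma_r+\int\chi u\,p_r-\int\chi u\,\nu_r .
$$

*First term.* We have $|F|\le C/n$ within distance $r$ of the support of $1-\chi$. So the derivatives of $(1-\chi)u$ up to order $K$ are $\lessapprox r^{-K-1}/n\le M\delta$. This function is supported in $B(0,CR)$. Applying (6) to its mollification shows that the first term is $\lessapprox M^2\delta$.

*Second term.* Integration by parts gives
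$$
\int\chi u\,p_r=-\int F_r\cdot\big(p_rA\nabla\chi+\chi\,(A\nabla p_r+xp_r)\big).
$$
On the support of $\nabla\chi$ we have $|F_r|\le C/n$, so by (13) that part is $\lessapprox M/n$. Where $\chi\ne0$ and $V\le3L$, (14) gives
$$
|A\nabla p_r+xp_r|(x)=\Big|\int\varphi_r(x-y)\,p(y)\,A(x)\big(\nabla V(x)-\nabla V(y)\big)\,dy\Big|\lessapprox r\,p_r(x).
$$
By (13), this region contributes $\lessapprox M^2\delta$. The region $\{V>3L\}$ contributes $\lessapprox M\int_{\{V\ge2L\}}|x|^C\,d\mu\lessapprox M^3$. So the second term is $\lessapprox M^2\delta$.

*Third term.* Write
$$
\chi u=\operatorname{div}(\chi AF_r)-(A\nabla\chi+\chi x)\cdot F_r .
$$
Only points with $V(x_i)\ge v-4$ contribute to $\int\chi u\,\nu_r$. At each of them, (8) applies with the matrix field $\chi A$, and the supremum in (8) is $\lessapprox1+|x_i|$. By (13), the $\pi_\delta$-average of $-\int\chi u\,\nu_r$ is $\lessapprox M^2\delta^{1/\kappa}$.

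Adding the three terms, some $r$ satisfies $\mathcal I(r)\lessapprox M^2\delta^{1/\kappa}$. Since $\delta$ is a fixed positive power of $M$, this contradicts (15) for small $M$. ∎

### A.5 Statement and Proof of Lemma A.5

**Lemma A.5.** *Under Assumption 1, every $n$-point set satisfies $\mathcal E\ge cn^{-1-1/d}$. If $n$ is large, $\nu$ is stable, and $M\le n^{-1+\gamma}$ with $\gamma=1/(16d)$, then $\mathcal E\le Cn^{-1-1/d}$.*

*Proof.* Put $\ell=n^{-1/d}$. For $t\le c\ell$, the balls $B(x_i,t)$ cover at most half of $B(0,1)$. On the uncovered part, $\sigma_t=p_t\ge c$. By (5), $\mathcal E\ge c\ell^{d+1}$.

For the upper bound, split the Fourier integral in (5) at $|\xi|=1$. For $|\xi|\le1$ we have $\hat\varphi(\xi)\ge1/2$, and hence $|\hat\sigma(\xi)|\le2|\xi|\int|x||\sigma_1|$. For $|\xi|\ge1$ we have $|\xi|^{-d-1}\le C\int_0^1t^d|\hat\varphi(t\xi)|^2\,dt$. Therefore
$$
\mathcal E\le C\int_0^1t^d\|\sigma_t\|_2^2\,dt+C\Big(\int|x||\sigma_1|\,dx\Big)^2.\tag{16}
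$$

Let $\Omega=\{V\le\frac34\log n\}$. Lemma A.4(i) with $v=\frac78\log n$ gives $|F|\le C/n$ within distance $1$ of $\Omega$. For $t\le1$, (6) and Lemma A.4(ii) now give
$$
\|\sigma_t\|_\infty\le CMt^{-d},\qquad\sup_\Omega|\sigma_t|\le C\big((\ell/t)^d+M\big),\qquad\int_{\Omega^c}|\sigma_t|\le n^{-2/3}.
$$
We also have $\|\sigma_t\|_1=2\int(\sigma_t)_+$ and $(\sigma_t)_+\le p_t$. Since $\sup_{t\le1}\int p_t^{1/8}<\infty$, every set $E$ satisfies
$$
\int_E(\sigma_t)_+\le C\sup_E|\sigma_t|^{7/8}.
$$

For $t\le\sqrt\ell$ we have $M\le(\ell/t)^d$. Splitting space into $\Omega$ and $\Omega^c$ gives
$$
t^d\|\sigma_t\|_2^2\le\frac Cn\min\big(1,(\ell/t)^{7d/8}\big)+Cn^{-5/3+\gamma}.
$$
Because $d\ge2$, this integrates to $O(\ell/n)$.

For $\sqrt\ell\le t\le1$,
$$
t^d\|\sigma_t\|_2^2\le CM(Mt^{-d})^{7/8}\le Cn^{-1+2\gamma}(\ell/t)^{7d/8}.
$$
This integrates to at most $C(\ell/n)\,n^{2\gamma}\ell^{3/8}\le C\ell/n$.

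Finally, splitting at $V=2\log n$ and using Lemma A.4(ii) gives
$$
\int|x||\sigma_1|\le(\log n)^C(M^{7/8}+n^{-1}).
$$
Its square is $O(n^{-3/2})$, and hence $O(\ell/n)$. Inserting these bounds in (16) completes the proof. ∎

### A.6 Proof of Theorem 4.1

By (5) and $F(x_i)=0$,
$$
\mathcal E=-2\int x\cdot F\,d\mu .\tag{17}
$$
So the energies of stable sets are uniformly bounded. By Theorem 3.4, it suffices to show that they tend to zero as $n\to\infty$.

**Gaussian targets.** After a translation, $\mu=\mathcal N(0,\Sigma)$. Lemma A.2 applies at every centre with a constant $N\ge1$. Take $A=\Sigma$, $b=0$ and $\delta=n^{-1/3}$, and let $\kappa\ge2$ bound the condition number of $\Sigma$. By (8), some $r\le\delta$ satisfies
$$
\int\operatorname{div}(\Sigma F_r)\,\nu_r\ge-C\delta^{1/\kappa}.
$$
By (4), $\int\operatorname{div}(\Sigma F_r)\,\sigma_r=c_d[\Sigma^{1/2}F_r]_s^2\ge0$. Add these two inequalities, and use Gaussian integration by parts and (17):
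$$
-C\delta^{1/\kappa}\le\int\operatorname{div}(\Sigma F_{rr})\,d\mu=\int x\cdot F_{rr}\,d\mu=-\tfrac12\mathcal E+O(r).
$$
The last step uses $\|(xp)_{rr}-xp\|_1\le Cr$. Hence $\mathcal E\to0$.

**Dimensions two and three.** Take any sequence of stable sets with $n\to\infty$. Letting $T\to0$ in Lemma A.3 shows that their mass outside $B(0,D)$ is at most $CD^{-2}$. A subsequence therefore converges weakly, and in first moment, to a probability measure $\bar\nu$ with the same tail bound. We must show that $\bar\nu=\mu$.

For a measure $\lambda$, write $U_\lambda=|\cdot|^{-1}*\lambda$. The trace of (2) gives
$$
\frac1n\sum_{j\ne i}|x_i-x_j|^{-1}\le U_\mu(x_i).
$$
The function $U_\mu$ is bounded and continuous. Truncating the kernel and passing to the limit gives $U_{\bar\nu}\le U_\mu$ on $\operatorname{supp}\bar\nu$. In particular, $\bar\nu$ has no atoms, and $\int U_{\bar\nu}\,d\bar\nu<\infty$.

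We use the domination principle (Landkof, 1972, Theorems 1.27 and 1.29). Consider the kernel $|x|^{\alpha-d}$ with $0<\alpha\le2$ and $\alpha<d$. If a positive measure of finite energy has potential at most that of another positive measure on its own support, then the same inequality holds everywhere. Here $\alpha=d-1\le2$, so
$$
u:=U_\mu-U_{\bar\nu}\ge0\quad\text{on }\mathbb R^d .
$$

The field $\bar F=S*(\mu-\bar\nu)$ has divergence $(d-1)u$. The bound on $\omega$ in (11) and the tail bound give $|S(x)\cdot\bar F(x)|\le C|x|^{-2}\log|x|$ for large $|x|$. Testing the divergence against $\zeta(\cdot/D)$ yields
$$
\int_{B(0,D)}u\le CD^{d-3}\log D .\tag{18}
$$
For $d=2$ this forces $u=0$ almost everywhere, and so $\bar\nu=\mu$.

For $d=3$ we have $\Delta u=4\pi(\bar\nu-\mu)$. Let $h$ be smooth, convex and Lipschitz, and test against $h\,\zeta(\cdot/D)$. By (18), the terms containing derivatives of the cutoff are $O(D^{-1}\log D)$. Therefore
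$$
4\pi\int h\,d(\bar\nu-\mu)=\int u\,\Delta h\ge0 .\tag{19}
$$
If $\operatorname{supp}\bar\nu$ were bounded, a non-zero $h\ge0$ vanishing on it would violate (19), since $p>0$. So there are points $x\in\operatorname{supp}\bar\nu$ with $|x|\to\infty$ and $S(x)\to\theta$ for some unit vector $\theta$.

Since $\bar\nu$ has no atoms, the identity in (11) passes to the limit. It gives $\int\omega(x,\cdot)\,d\bar\nu=\int\omega(x,\cdot)\,d\mu$ at these points. Moreover,
$$
2|x|^2\omega(x,y)\to Q(y):=|y|^2-(\theta\cdot y)^2,\qquad 0\le2|x|^2\omega(x,y)\le4|y|^2 .
$$
Fatou's lemma for $\bar\nu$ and dominated convergence for $\mu$ give $\int Q\,d\bar\nu\le\int Q\,d\mu$.

Apply (19) to $h_k=2k^2\big(\sqrt{1+Q/k^2}-1\big)$. These functions satisfy $0\le h_k\le Q$, $h_k\to Q$ and $0\le\Delta h_k\to4$. By Fatou's lemma,
$$
4\int u\le4\pi\int Q\,d(\bar\nu-\mu)\le0 .
$$
Again $u=0$ almost everywhere, and $\bar\nu=\mu$. ∎

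### A.7 Proof of Corollary 4.2

Fix $n$, and let $\mathcal L=\frac n2\mathcal E$. This function is the sum of a concave function and a $C^2$ function whose Hessian is smaller than $\tau^{-1}I$. Each step therefore decreases $\mathcal L$ by at least $\frac\tau2\sum_i|F(x_i)|^2$, and the gradients tend to zero.

**The iterates are bounded.** The quantity $\mathcal E^{1/2}$ is the distance between the mean embeddings of $\mu$ and $\nu$ for the non-negative kernel $|x|+|y|-|x-y|$. The embedding of $\nu$ has squared norm at least $2n^{-2}\max_i|x_i|$. Hence the sublevel sets of $\mathcal E$ are bounded.

**Points do not collide.** On the open set of configurations with distinct points, the update has Jacobian $I-\tau\nabla^2\mathcal L\succ0$. Preimages of null sets are therefore null, and almost every orbit stays in this set.

Suppose that a limit point of such an orbit has a maximal group $\mathcal C$ of at least two coinciding points. Along the corresponding subsequence, let $\bar x$ and $\varrho\to0$ be the mean and diameter of this group. The forces from $\mu$ and from the other points are locally Lipschitz, so
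$$
\sum_{i\in\mathcal C}(x_i-\bar x)\cdot F(x_i)=-\frac1n\sum_{\substack{i,j\in\mathcal C\\ i<j}}|x_i-x_j|+O(\varrho^2)\le-\frac\varrho n+O(\varrho^2).
$$
The left side is $o(\varrho)$, because the gradients tend to zero. This is a contradiction.

**The limit is stable.** By the previous step, $\mathcal L$ is analytic near each limit point. The descent inequality and the Łojasiewicz inequality then imply that the iterates converge to a critical point (Absil et al., 2005).

Consider a critical point whose Hessian has a negative eigenvalue. The orbits that remain near it lie in a centre-stable manifold of positive codimension. Countably many such neighbourhoods cover all these critical points, and preimages of null sets are null. As in Lee et al. (2019), almost every orbit therefore has a limit with $\nabla^2\mathcal L\succeq0$. The diagonal blocks of this Hessian are the $J_i$, so the limit is stable.

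In the cases of Theorem 4.1, this proves the claim. In general, an i.i.d. sample has expected energy $n^{-1}\mathbb E|Y-Y'|$, where $Y,Y'\sim\mu$ are independent. By Markov's inequality, its energy is at most $\varepsilon_0$ with probability at least $1-C/n$. The energy never increases, so Theorem 3.4 applies to the limit. ∎
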